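\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\wh}{\widehat}
\newcommand{\Bn}{\widehat B}
\newcommand{\dch}{d_{\ch}}
\newcommand{\NC}{\widehat{\ECE}^{\mathrm{NC}}_{\calB}}

\title{A Short Proof of the Noisy-Label Calibration Bound}
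\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The labels available for checking a classifier's calibration often come from
fallible annotators. Hanada and Futami introduced a noise-corrected estimator
of the expected calibration error (ECE) for this situation and bounded its
error by a binning term, a sampling term, and a channel-estimation term.
We give a two-step proof of their theorem. Once the observed scores are held
fixed, binning is a statement about finite sums and the bins are independent,
so one exponential moment controls all the remaining error. The argument uses
no population binned error, dual representation, or union bound, and it
reduces the sampling term by a factor between $\sqrt2$ and $2$. The same two
steps cover sample reuse and uniform-mass bins formed on the evaluation sample.
\end{abstract}

\section{Introduction}
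\label{sec:intro}

A predicted probability is useful only if it can be read as a frequency.
The expected calibration error (ECE) measures how far a predictor is from
this ideal, and it is usually estimated by sorting held-out examples into
bins according to their scores \citep{guo2017}. When the held-out labels are
noisy, the resulting number reflects the annotators as well as the predictor.

\citet{hanada2026} separate the two by inverting an estimate of each
annotator's noise channel before binning. Their main result, Theorem~1 of
their paper, bounds the distance between this estimator and the clean-label
ECE. Its proof passes through two population quantities: the binned error
of the corrected labels and the binned error of the clean labels. This
requires three comparisons, one of them uniform over a class of sign functions.

Our starting point is to stay on the sample. The ECE is the mean absolute gap
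between a score and the true positive-label probability at that score. We
compare the estimator with the average of this gap over the observed scores.
Given those scores, the bins are fixed and disjoint sets of independent
examples, so their exponential moments multiply. Section~\ref{sec:estimation}
states the results. Appendix~\ref{app:main} proves the main theorem in full,
including the one concentration lemma that it uses.

We make two contributions.
\begin{enumerate}
\item \textbf{A simpler proof.}
We prove the Hanada--Futami bound under its original hypotheses, with a
smaller constant, from one pathwise inequality and one Chernoff bound
(Theorem~\ref{thm:main}).
\item \textbf{One argument for three settings.}
Their sample-reuse bound, originally proved with a second function class,
follows from the same two steps (Proposition~\ref{prop:reuse}). So does a
bound for uniform-mass bins, which their statements exclude
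(Corollary~\ref{cor:mass}).
\end{enumerate}

\paragraph{Related work.}
The model, the estimator, and the three-term form of the bound are due to
\citet{hanada2026}, whose proof is the only earlier one we know. The label
correction goes back to \citet{natarajan2013}. \citet{kiryo2026} and
\citet{futami2026} estimate calibration under other kinds of weak supervision.
For clean labels, \citet{futami2024} bound the error of binned ECE by way of
the population binned error studied by \citet{kumar2019}. They control all
bins with one exponential moment at the cost of a factor $2$ per bin, a device
that we also use. The same count appears in $\ell_1$ bounds for empirical
distributions \citep{weissman2003}.

Conditioning on the design points is standard for partitioning estimates in
regression \citep[Chapter~4]{gyorfi2002}. In calibration,
\citet{arrieta2022} regard the scores as fixed, and \citet{chatterjee2026}
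condition on them to test perfect calibration. Clean-label guarantees for
uniform-mass bins without sample splitting were obtained by \citet{gupta2021},
using order statistics, and by \citet{futami2024}. Our tools are therefore
classical, and our contribution is the decomposition to which they are applied.

\section{Preliminaries}
\label{sec:setup}

\paragraph{Notation.}
We keep the symbols of \citet{hanada2026}, but write $n$ for the evaluation
sample size. The set $\{1,\ldots,k\}$ is denoted by $[k]$ and the probability
simplex in $\mathbb R^K$ by $\Delta_K$. Logarithms are natural, empty sums are
zero, and null sets are ignored.

\subsection{Calibration in binary classification}
An input $X$ has a true label $Y\in\{0,1\}$ with $0<P(Y=1)<1$. A fixed
measurable predictor $f$ assigns it the score $Z\coloneqq f(X)\in[0,1]$.
A predictor learned from independent data is covered by conditioning on its
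training.

\begin{definition}[Expected calibration error]
With $m(z)\coloneqq\E[Y\mid Z=z]$ and $r(z)\coloneqq m(z)-z$, put
$\ECE(f)\coloneqq\E|r(Z)|$.
\end{definition}

\subsection{Multi-annotator setting}
In place of $Y$ we see binary annotations $A_1,\ldots,A_K$. The
\emph{channel} of annotator $j$ consists of
$a_j\coloneqq P(A_j=1\mid Y=0)$ and $b_j\coloneqq P(A_j=1\mid Y=1)$.

\begin{assumption}[Class-conditional noise]
\label{ass:noise}
Each annotator satisfies $\E[A_j\mid Y,Z]=(1-Y)a_j+Yb_j$.
\end{assumption}
The annotations of one example may depend on each other arbitrarily, and no
order between $a_j$ and $b_j$ is required.

\section{Calibration Estimation}
\label{sec:estimation}

\paragraph{Estimation from finite samples.}
Let $\calD_\ev=\{(Z_i,A_{i1},\ldots,A_{iK})\}_{i\in[n]}$ consist of i.i.d.\
copies of $(Z,A_1,\ldots,A_K)$. The estimator depends on channel estimates
$0\le\wh a_j<\wh b_j\le1$, weights $\wh\alpha\in\Delta_K$, and a measurable
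partition $\calB=\{B_1,\ldots,B_M\}$ of $[0,1]$.

\begin{definition}[Noise Corrected ECE; \citealp{hanada2026}]
\label{def:estimator}
Write $\wh\delta_j\coloneqq\wh b_j-\wh a_j$,
$I_\ell\coloneqq\{i:Z_i\in B_\ell\}$, and $n_\ell\coloneqq|I_\ell|$.
The corrected labels and the estimator are
\begin{equation}
 \wh U_i\coloneqq\sum_{j=1}^K\wh\alpha_j\frac{A_{ij}-\wh a_j}{\wh\delta_j},
 \qquad
 \NC(f,\calD_\ev)\coloneqq
 \frac1n\sum_{\ell=1}^M\Bigl|\sum_{i\in I_\ell}(\wh U_i-Z_i)\Bigr|.
 \label{eq:estimator}
\end{equation}
\end{definition}

\paragraph{Error relative to ECE.}
The bound involves the largest bin width, the amplification caused by the
correction, and the channel error:
\[
 h_\calB\coloneqq\max_{\ell\in[M]}\operatorname{diam}(B_\ell),\qquad
 \Bn\coloneqq\sum_{j=1}^K\frac{\wh\alpha_j}{\wh\delta_j},\qquad
 \dch\coloneqq\sum_{j=1}^K\frac{\wh\alpha_j}{\wh\delta_j}
       \max\bigl(|\wh a_j-a_j|,|\wh b_j-b_j|\bigr).
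\]
Note that $\Bn\ge1$, because every $\wh\delta_j\le1$.

\begin{theorem}[Independent samples]
\label{thm:main}
Let Assumption~\ref{ass:noise} hold, and let some version of $r$ be
$L_r$-Lipschitz on the support of $Z$. Let the channel estimates, weights,
and partition be measurable functions of a sample $\calD_\ch$ independent of
$\calD_\ev$, and fix $\eta\in(0,1)$. Given $\calD_\ch$, the inequality
\begin{equation}
 \bigl|\NC(f,\calD_\ev)-\ECE(f)\bigr|
 \le L_rh_\calB+
 \sqrt{\frac{(\Bn^2+1)\bigl(M\log2+\log(2/\eta)\bigr)}{2n}}+\dch
 \label{eq:main}
\end{equation}
fails with probability at most $\eta$.
\end{theorem}
Appendix~\ref{app:main} contains the proof.

\begin{remark}[The original bound]
Theorem~1 of \citet{hanada2026} has the same hypotheses and the same first
and last terms. Its middle term is $\Bn\sqrt{2(M\log2+\log(2/\eta))/n}$,
which exceeds ours by the factor $2\Bn/(\Bn^2+1)^{1/2}\in[\sqrt2,2)$.
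Hence Eq.~\eqref{eq:main} implies it for all values of the parameters.
\end{remark}

\paragraph{Proof idea.}
Up to $L_rh_\calB$, the error is at most $1/n$ times the total absolute value
of $M+1$ sums. Each bin contributes the sum of its label errors
$\wh U_i-m(Z_i)$, and the last sum is the fluctuation of $\sum_i|r(Z_i)|$.
Given the scores, the first $M$ sums are independent and the last is constant.
Each absolute value costs a factor $2$ in the exponential moment, which
explains the term $M\log2+\log(2/\eta)=\log(2^{M+1}/\eta)$.

\paragraph{Reusing the estimation sample.}
The reduction to $M+1$ sums is pathwise, so it survives when the correction
is fitted on the evaluation sample.

\begin{proposition}[Reused sample]
\label{prop:reuse}
Keep Assumption~\ref{ass:noise} and the Lipschitz condition. Let $\calB$ be
fixed independently of $\calD_\ev$, but let the channel estimates and weights
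be arbitrary measurable functions of $\calD_\ev$. For $\eta\in(0,1)$, the
inequality
\begin{equation}
 \bigl|\NC(f,\calD_\ev)-\ECE(f)\bigr|
 \le L_rh_\calB+\Bn\sqrt{\frac{M\log2+\log(2K/\eta)}{n}}+\dch
 \label{eq:reuse}
\end{equation}
fails with probability at most $\eta$.
\end{proposition}
This is proved in Appendix~\ref{app:reuse}. It implies Proposition~1 of
\citet{hanada2026}, whose middle term is
$\Bn\sqrt{2(M\log2+\log(6K/\eta))/n}$.

\paragraph{Bins chosen from the scores.}
Since the proof conditions on the scores, the bins may depend on them.

\begin{corollary}[Uniform-mass bins]
\label{cor:mass}
Sort the evaluation examples by score, breaking ties by index, and cut the
list into $M$ nonempty consecutive blocks of prescribed sizes at most
$\lceil n/M\rceil$. Use these blocks as $I_1,\ldots,I_M$ in
Eq.~\eqref{eq:estimator}. Then Theorem~\ref{thm:main} and
Proposition~\ref{prop:reuse} hold with $1/M+1/n$ in place of $h_\calB$.
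\end{corollary}
The proof, in Appendix~\ref{app:mass}, allows the score distribution to have
atoms.

\section{Conclusion and Limitations}
Holding the scores fixed reduces the noise-corrected ECE bound to an
inequality for finite sums and a product of scalar exponential moments.
It also improves the constant and permits bins that depend on the scores.

The limitations of the original theorem remain. The noise must be
class-conditional, and $L_r$ and $\dch$ are not observable. Bins that depend
on the evaluation annotations are not covered, and we do not claim that the
constants are optimal. Channel identification and recalibration, which
\citet{hanada2026} also study, are outside the scope of this paper.

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section*{Supplementary Material}

\section{Calibration Estimation: Proofs}

\subsection{Independent-sample bound}
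\label{app:main}
We use the lemma of \citet{hoeffding1963} in the following form and recall
its textbook proof.

\begin{lemma}[Hoeffding]
\label{lem:hoeffding}
Let $V_1,\ldots,V_k$, $k\ge0$, be independent. If each lies in an interval of
length $c$ and satisfies $|\E V_i|\le d$, then
$\E e^{\lambda|V_1+\cdots+V_k|}\le2e^{k(\lambda d+\lambda^2c^2/8)}$ for all
$\lambda>0$.
\end{lemma}
\begin{proof}
The function $\varphi(s)\coloneqq\log\E e^{sV_i}$ has $\varphi(0)=0$ and
$|\varphi'(0)|\le d$. Its second derivative is the variance of a law on an
interval of length $c$, hence at most $c^2/4$. Thus
$\varphi(\pm\lambda)\le\lambda d+\lambda^2c^2/8$. Conclude by
$e^{|x|}\le e^x+e^{-x}$ and independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\calD_\ch$. Split $\wh U_i-Z_i=r_i+\xi_i$, where $r_i\coloneqq r(Z_i)$
and $\xi_i\coloneqq\wh U_i-m(Z_i)$, and put
\[
 T_0\coloneqq\sum_{i=1}^n\bigl(|r_i|-\ECE(f)\bigr),\qquad
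 T_\ell\coloneqq\sum_{i\in I_\ell}\xi_i\quad(\ell\in[M]),\qquad
 T\coloneqq\sum_{\ell=0}^M|T_\ell|.
\]

\emph{Step 1: a pathwise inequality.}
The $r_i$ in one bin differ by at most $L_rh_\calB$, so either they share a
sign or they all have absolute value at most $L_rh_\calB$. In both cases
$|\sum_{I_\ell}r_i|$ is within $n_\ell L_rh_\calB$ of $\sum_{I_\ell}|r_i|$.
Hence $|\sum_{I_\ell}(r_i+\xi_i)|$ is within $n_\ell L_rh_\calB+|T_\ell|$ of
$\sum_{I_\ell}|r_i|$. Summing over the bins and using
$\sum_i|r_i|=n\,\ECE(f)+T_0$ gives
\begin{equation}
 \bigl|\NC(f,\calD_\ev)-\ECE(f)\bigr|\le L_rh_\calB+T/n.
 \label{eq:pathwise}
\end{equation}

\emph{Step 2: an exponential moment.}
Given $(Y,Z)$, the variable $(A_j-\wh a_j)/\wh\delta_j-Y$ has mean
$(a_j-\wh a_j)/\wh\delta_j$ if $Y=0$ and $(b_j-\wh b_j)/\wh\delta_j$ if $Y=1$,
by Assumption~\ref{ass:noise}. Averaging over $j$ with weights $\wh\alpha_j$,
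and then over $Y$ given $Z$, shows that $|\E[\xi_i\mid Z_i]|\le\dch$.

Now condition on $Z_1,\ldots,Z_n$, which fixes $T_0$ and the sets $I_\ell$.
The $\xi_i$ are then independent, and so are $T_1,\ldots,T_M$. Each $\xi_i$
lies in an interval of length $\Bn$ because the annotations are binary. Apply
Lemma~\ref{lem:hoeffding} conditionally to each bin, and then unconditionally
to $T_0$, whose terms are i.i.d., centered, and lie in an interval of length
one. With $v\coloneqq\Bn^2+1$,
\[
 \E e^{\lambda T}
 \le\E\Bigl[e^{\lambda|T_0|}\prod_{\ell=1}^M
        2e^{n_\ell(\lambda\dch+\lambda^2\Bn^2/8)}\Bigr]
 \le2^{M+1}e^{n(\lambda\dch+\lambda^2v/8)},
\]
since $\sum_\ell n_\ell=n$. For $t>0$, Markov's inequality with
$\lambda=4t/v$ gives
\begin{equation}
 P(T/n>\dch+t)\le2^{M+1}e^{-2nt^2/v}.
 \label{eq:tail}
\end{equation}
The right side equals $\eta$ when $t$ is the middle term of
Eq.~\eqref{eq:main}, and Eq.~\eqref{eq:pathwise} finishes the proof.
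\end{proof}

\subsection{Same-sample estimation}
\label{app:reuse}
\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
Fix $\calB$. Eq.~\eqref{eq:pathwise} holds however the correction is chosen.
The centered annotations
$\zeta_{ij}\coloneqq A_{ij}-(1-m(Z_i))a_j-m(Z_i)b_j$ involve no fitted
quantity, and
\[
 \Bigl|\xi_i-\sum_{j=1}^K\frac{\wh\alpha_j}{\wh\delta_j}\zeta_{ij}\Bigr|
 =\Bigl|\sum_{j=1}^K\frac{\wh\alpha_j}{\wh\delta_j}
   \bigl[(1-m(Z_i))(a_j-\wh a_j)+m(Z_i)(b_j-\wh b_j)\bigr]\Bigr|\le\dch.
\]
Let $T^{(j)}$ be $T$ with $\zeta_{ij}$ in place of $\xi_i$. The triangle
inequality and $\Bn\ge1$ give $T\le n\dch+\Bn\max_jT^{(j)}$. Given the scores,
$\zeta_{1j},\ldots,\zeta_{nj}$ are independent, centered, and lie in intervals
of length one. The derivation of Eq.~\eqref{eq:tail}, now with $v=2$ and no
bias, therefore gives $P(T^{(j)}/n>t)\le2^{M+1}e^{-nt^2}$. Choose $t$ to make
this $\eta/K$ and take a union bound over the annotators.
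\end{proof}

\subsection{Uniform-mass bins}
\label{app:mass}
\begin{proof}[Proof of Corollary~\ref{cor:mass}]
The blocks are determined by the scores, so the bounds on $T$ in both proofs
are unchanged. In Step~1, replace $h_\calB$ in block $\ell$ by the difference
$w_\ell$ between its largest and smallest scores. The blocks are consecutive,
so $\sum_\ell w_\ell\le1$, and the binning term becomes
$L_r\sum_\ell n_\ell w_\ell/n\le L_r\lceil n/M\rceil/n\le L_r(1/M+1/n)$.
\end{proof}

\section{Additional Discussion}
\label{app:discussion}

\paragraph{Comparison with the original proof.}
Appendix~C.2 of \citet{hanada2026} follows the chain
\[
 \NC\ \longrightarrow\
 \sum_\ell\bigl|\E[(\wh U-Z)\mathbf 1(Z\in B_\ell)]\bigr|\ \longrightarrow\
 \sum_\ell\bigl|\E[(Y-Z)\mathbf 1(Z\in B_\ell)]\bigr|\ \longrightarrow\
 \ECE(f),
\]
where $\wh U$ is the corrected label of a fresh example. Both intermediate
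quantities disappear here, along with the work attached to each link.
\begin{enumerate}
\item The first link uses a convexity argument for the envelope
$|\wh U-Z|\le\Bn$, a representation of the deviation as a maximum over $2^M$
sign functions, and a union bound. With the scores fixed, the range is read
off from the definition of $\wh U_i$, and independence gives the factor $2^M$
as a product. The range has length $\Bn$ instead of $2\Bn$, which is why the
constant improves.
\item The second link is a perturbation bound for the population bin moments.
Here the channel error is simply the mean in Hoeffding's lemma.
\item The third link uses conditional Jensen and an independent copy of the
score within each bin. Here it is enough to ask whether finitely many numbers
share a sign.
\end{enumerate}
The two proofs have in common Hoeffding's method and the bound $\dch$ on the
conditional bias of a corrected label. That bound, and the bias expression
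displayed in Appendix~\ref{app:reuse}, are due to Hanada and Futami and are
rederived above. For sample reuse, their Appendix~C.3 writes each annotator's
rescaled residual as a convex combination of three fixed functions and
controls $3K2^M$ functions. Centering at the observed scores makes that
decomposition unnecessary.

\paragraph{Scope.}
The original route also yields smoothness-free bounds relative to the
population binned error. These concern a different target, are not part of
the main theorem, and are not reproved here.

\end{document}
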